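# Cost of Not Splitting in Routing: The Role of Cycle Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how the utility lost by single-path routing, the "cost of not splitting", depends on the network topology. With many users, the known bounds are linear in the number L of links. For logarithmic utilities and arbitrary capacities and path sets, we prove that the loss is O(β ln(eL/β)), where β is the cycle rank, and that it is bounded by a function of β alone. If the two directions of each link share its capacity and all paths are available, the worst-case loss on every topology lies between Ω(β) and O(β²). In that setting it is bounded exactly when β is bounded, and it is o(L) exactly when β = o(L). On any ring of shared links the loss is below 12, although vertex projection can lose Ω(L). In contrast, if each direction has its own capacity, every bridgeless topology admits a loss of L/70. The logarithmic factor is necessary for three-terminal multicast. Whether it is necessary for unicast remains open.**

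## I. Introduction

A user that spreads its traffic over several paths can reach capacity that no single path offers. When routing and congestion control are optimized jointly, this advantage is measured by the difference between the optimal multipath utility and the optimal single-path utility. The single-path problem is NP-hard [11], so one looks for bounds on the difference.

Wang, Tan, Xu and Tang [12] called the difference the cost of not splitting. They showed that a network with L links and N users has an optimal multipath allocation with at most N + L paths, and they bounded the loss by keeping the largest path of each user. Bi and Tang [3] sharpened the bound for logarithmic utilities to n ln(1 + L/n), where n = min(L, N). This equals L ln 2 when N ≥ L. A bound linear in L is also known for throughput [2], [3]. In [12], the topology provides conditions for the loss to be positive, but it plays no part in the size of the bound for logarithmic utilities. A ring receives the same guarantee as a dense mesh with equally many links.

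We study the question that lies between these results: which property of a topology determines how large the loss can be? When both directions of a link share its capacity, the answer is the cycle rank, up to a logarithmic factor. This is the number of links outside a spanning tree. The answer cannot be obtained by counting the users that split. A ring can force L/2 users to split in every optimal allocation, yet its loss stays below a constant. Our method reroutes these users together and makes room for them by lowering the rates of a few. We also show that the linear order in [3], [12] is attained on every bridgeless topology when the two directions have separate capacities.

Related work on unsplittable flows keeps the demands fixed and exceeds the capacities by a multiple of the largest demand. Such results are known for one source [5], [7], for rings [10], and for outerplanar graphs [1]. Here the topology is arbitrary, capacities cannot be exceeded, and rates may differ by any factor. We borrow three ideas. Repeated rounding over groups of consecutive items comes from bin packing [6] and the discrepancy of permutations [4]. The uncrossing and greedy rounding in the Appendix come from ring loading [10]. The multicast lower bound uses the permutations of Newman and Nikolov [8].

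Section II gives the model. Sections III and IV prove the lower and upper bounds. Section V extends the first upper bound to multicast and shows that it is tight there. Section VI gives examples, and Section VII concludes.

## II. Model and Notations

The *topology* is a connected multigraph G = (V, E) without self-loops. Its L edges are the links, with capacities c > 0. A link is either *one-way* or *shared*. A shared link may be crossed in both directions, and its capacity bounds the total traffic, as with a half-duplex channel or with bidirectional circuits. Two opposite one-way links count as two parallel edges. The *cycle rank* is

$$\beta=L-|V|+1 .$$

We assume β ≥ 1, since a tree offers no choice of path.

User i has two distinct *terminals*, its source and destination, and a nonempty set of simple paths between them. The network is *unrestricted* if every user has all simple paths that respect the link directions. The vector $x^i$ lists the path rates of user i, and R is the link-path incidence matrix. As in [12], $opt_M$ is the value of

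$$\max_{x\ge0}\ \sum_i U^i(\|x^i\|_1)\quad\text{s.t.}\quad Rx\le c, \tag{1}$$

and $opt_S$ is the value under the additional constraints $\|x^i\|_0=1$. The *performance gap* is $opt_M-opt_S$. Each $U^i$ is increasing and concave, and we assume that (1) has an optimal solution in which every user has a positive rate.

Let $M^i$ be the largest rate that user i can obtain alone. The utilities enter our bounds through a constant σ such that

$$U^i(y)-U^i(y')\le\sigma\ln(y/y')\quad\text{for all } i \text{ and } 0<y'\le y\le M^i. \tag{2}$$

By *logarithmic utilities* we mean $U^i=\ln$, for which σ = 1. For $U^i=\alpha^i\ln$ we can take $\sigma=\max_i\alpha^i$. In general, concavity gives $y\,(U^i)'(y)\le2(U^i(y)-U^i(y/2))$ almost everywhere. Thus σ can be taken to be twice the largest loss caused by halving one user's rate.

An *allocation* is a vector x ≥ 0 in which every user has a positive total rate. Its *excess* is $X(x)=\|x\|_0-N$.

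**Definition 1.** *An allocation y is a **reduction** of an allocation x if $Ry\le Rx$ and $\|y^i\|_1\le\|x^i\|_1$ for all i. Its **cost** is $\sum_i\ln(\|x^i\|_1/\|y^i\|_1)$.*

Costs add along successive reductions. By (2), if an optimal solution of (1) has a single-path reduction of cost D, the gap is at most σD. All our upper bounds are proved by constructing such a reduction for an arbitrary allocation.

## III. Lower Bounds of Performance Gap

We first show that every independent cycle of shared links can be made to contribute to the gap.

**Theorem 1.** *Every topology of shared links supports an unrestricted network with logarithmic utilities whose gap is at least $\frac{\ln2}{2}(\beta+1)$.*

*Proof:* While some link has no parallel link, contract it. This preserves β and creates no self-loop. The final graph has at least two nodes, because β ≥ 1, so at least β + 1 links survive. They form bundles of two or more parallel links. Each final node corresponds to a tree of contracted links in G.

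Give capacity 1 to the surviving links and capacity L to the others. Divide each bundle into sets of two or three links. For each set S, place one user between the ends, in G, of a link of S. This user can send one unit through each link of S, reaching it inside the two trees. The total traffic is at most L, so all users can do so together.

Every path of every user contains a surviving link, so $opt_S\le0$. The gap is therefore at least $\sum_S\ln|S|\ge\frac{\ln2}{2}\sum_S|S|$. ■

The *duplex version* of a graph H replaces each edge by two opposite one-way links. Its gap can be linear in L however few cycles H has.

**Theorem 2.** *Let H be a connected bridgeless multigraph without self-loops and with m ≥ 2 edges. Its duplex version, which has L = 2m links, supports an unrestricted network with logarithmic utilities whose gap is at least L/70. Opposite links can be given equal capacities.*

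*Proof:* Let $\beta_H$ be the cycle rank of H. Applying the construction of Theorem 1 in both directions gives a gap of at least $(\beta_H+1)\ln2$. This exceeds m/35 if $\beta_H\ge m/24$, so assume $\beta_H<m/24$.

The graph H can be built from one node by adding $\beta_H$ ears [9]. An ear is a path whose ends, possibly equal, are already present and whose interior nodes are new. Orient each ear. If ear j has $k_j$ edges, put $F_j=\lfloor(k_j-1)/8\rfloor$. Then

$$\sum_jF_j\ge m/8-\beta_H>m/12 .$$

Fix a small ε > 0, and measure the capacities and user rates of ear j in units of $\varepsilon^j$. An ear with $F_j=0$ has unit capacities and no users. If $F=F_j\ge1$, divide its first 8F edges into 2F consecutive cells. In a cell with nodes $u_0,\dots,u_4$, give the edges the capacities F, F + ½, F + ½, F. Place F users from $u_0$ to $u_2$, F users from $u_2$ to $u_4$, and one *middle* user from $u_1$ to $u_3$. The other edges of the ear, which include its last edge, have capacity F. The ear has $N_j=2F(2F+1)$ users.

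Give every user rate 1. Each middle user sends half of its rate on a detour: backward to the start of its ear, through earlier ears to the other end, and backward to its destination. All other traffic goes directly forward. The users of an ear respect its capacities, and later ears add at most mε units to each of its links. Dividing all rates by 1 + mε gives

$$opt_M\ge\sum_jN_j\ln\varepsilon^j-N\ln(1+m\varepsilon).$$

Now take a feasible single-path allocation, and let $r_i$ be the rates of the users of an ear j with F ≥ 1. We claim that, for small ε,

$$\sum_i\ln r_i\le-(2\ln2-1)F. \tag{3}$$

Each destination is interior to the ear, so $r_i\le m$. If one of these users crosses a later ear, its rate is at most mε, and (3) follows. Otherwise, each user either goes directly forward or crosses the last edge of the ear backward. The users of the second kind have total rate at most F.

In a cell, let r be the direct rate of the middle user, with r = 0 if it takes a detour. The direct rates in the cell sum to at most

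$$r+2\min(F,\,F+\tfrac12-r)=2F+\tfrac12-|r-\tfrac12| .$$

Hence $\sum_i(r_i-1)\le-\sum_{\rm cells}|r-\frac12|$. Write $\ln y=y-1-\varphi(y)$, where φ ≥ 0. A cell whose middle user takes a detour then contributes at least ½ to $-\sum_i\ln r_i$. Any other cell contributes at least $|r-\frac12|+\varphi(r)$, whose minimum is $\varphi(\frac12)=\ln2-\frac12$. Summing over the 2F cells proves (3).

The gap is thus at least $(2\ln2-1)m/12-N\ln(1+m\varepsilon)$, which exceeds m/35 for small ε. ■

## IV. Upper Bounds of Performance Gap

### A. Vertices and chains

We use the vertex argument of [3], [12] in the following form.

**Lemma 1.** *Let x be an allocation.*

*(a) Consider the allocations y whose support is contained in that of x and whose total rates equal those of x. If the vectors Ry − Rx span a space of dimension at most d, then x has a reduction of cost zero and excess at most d.*

*(b) The allocation x has a single-path reduction of cost at most X(x) ln 2.*

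*Proof:* The allocations y in (a) with Ry = Rx form a polytope, defined on the support of x by nonnegativity and at most N + d equations. A vertex has at most N + d positive entries. For (b), keep the largest path rate of each user. A user with k used paths contributes at most ln k ≤ (k − 1) ln 2 to the cost. ■

*Remark 1.* If all links are one-way, the vectors Ry − Rx are circulations. Then d ≤ β, and the gap is at most σβ ln 2. With shared links this argument fails: d can be L/2 on a ring. The rest of this section deals with that difficulty.

Repeatedly delete nodes of degree one from G, and move each terminal to the nearest remaining node. A user whose terminals now coincide has only one path, which uses no remaining link, and is set aside. The deleted links are bridges, so the load of each is the sum of the total rates of a fixed set of users. A reduction in the trimmed network is therefore a reduction in the original one. We may thus assume that all degrees are at least two.

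Call a node a *junction* if its degree is at least three. If G is a ring, choose one node as its junction. The junctions divide the links into *chains*. A chain joins two junctions, possibly equal, through interior nodes of degree two. We fix an order of traversal of each chain.

Let J and T be the numbers of junctions and chains. Then T = J + β − 1, and 3J ≤ 2T unless G is a ring. In all cases,

$$J\le T\le3\beta-2. \tag{4}$$

The *trace* of a path on a chain is the set of links of the chain that it uses.

**Lemma 2.** *Along a chain, membership in the trace of a path changes exactly at the terminals interior to the chain. Consequently, two paths of the same user have equal or complementary traces.*

*Proof:* At an interior node, a simple path uses exactly one of the two links if the node is a terminal, and both or neither otherwise. The trace is therefore determined by whether it contains the first link, and changing that choice complements it. ■

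### B. A nearly linear bound in the cycle rank

A user with two complementary traces loads the whole chain, so lowering its rate frees capacity on every link of the chain. Four such users per chain can pay for removing a constant fraction of the excess.

**Lemma 3.** *Every allocation x has a reduction of cost at most 4T ln 2 and excess at most $\frac{11}{12}X(x)+3T$.*

*Proof:* Divide the used paths of each user into pairs, leaving at most one unpaired. The number P of pairs is at least X(x)/2.

For $z\in[-1,1]^P$, define x(z) as follows. If pair p has rates $a_p\le b_p$, replace them by $(1+z_p)a_p$ and $b_p-z_pa_p$. The new rates are nonnegative, and total rates are unchanged. Each entry $z_p=-1$ removes a used path.

Fix a chain C. Let $m_i$ be the sum of $a_p$ over the pairs of user i whose two traces on C differ. Let $\Delta_i(z)$ be the change in the load that user i puts on the first link of C. Lemma 2 gives three facts:

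1. Under x, user i puts load at least $m_i$ on every link of C.
2. $|\Delta_i(z)|\le m_i$.
3. On each link of C, the load of user i changes by $\pm\Delta_i(z)$. The sign switches exactly at its terminals interior to C.

Among the users with $m_i>0$, call the four with the largest $m_i$ the *donors* of C, taking all of them if there are fewer than four. Let μ be the largest $m_i$ of a non-donor, or zero if there is none.

For each non-donor with $m_i>0$, place a mark at each of its terminals interior to C. Number the marks $1,\dots,n_C$ along C, breaking ties arbitrarily. Let $g_0(z)$ be the total load change on the first link. Obtain $g_j(z)$ from $g_{j-1}(z)$ by adding the jump $\pm2\Delta_i(z)$ that fact 3 assigns to mark j. Impose the homogeneous linear equations

$$\Delta_i(z)=0\ \text{ for each donor } i,\qquad g_j(z)=0\ \text{ if } 3\mid j \text{ or } j=n_C. \tag{5}$$

There are at most $n_C/3+6$ of them. Under (5), the load change on each link of C equals some $g_j(z)$. Every index is within one step of an index at which g vanishes. By fact 2, no load on C increases by more than 2μ.

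Impose (5) for all chains. A user with a mark owns a pair, and it has at most two marks in the whole network. Hence $\sum_Cn_C\le2P$, and there are at most 2P/3 + 6T equations. They define a nonempty polytope in $[-1,1]^P$ that is symmetric about the origin. A vertex z has at least P/3 − 6T entries equal to ±1. After replacing z by −z if necessary, at least half of these equal −1. Thus

$$X(x(z))\le X(x)-P/6+3T\le\tfrac{11}{12}X(x)+3T .$$

Finally, halve in x(z) all rates of every user that is a donor of some chain. This costs at most 4T ln 2. If μ = 0 for a chain, its loads had not increased. If μ > 0, the chain has four donors. By (5) and fact 1, each puts load at least μ on every link of the chain under x(z). Halving them frees at least 2μ, so the result is a reduction of x. ■

**Theorem 3.** *For arbitrary capacities and path sets, and any mixture of one-way and shared links,*

$$opt_M-opt_S\le100\,\sigma\beta\,(1+\lambda),\qquad \lambda=\max\Big\{0,\ \ln\frac{\min(L,N)}{\beta}\Big\}.$$

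*Proof:* Put n = min(L, N). By Lemma 2, R has at most min(L, T + 2N) ≤ T + 2n distinct rows. Lemma 1(a) therefore lowers the excess to at most T + 2n at no cost.

Apply Lemma 3 a total of r = ⌈12λ⌉ times. Since $(11/12)^{12}\le1/e$, the excess becomes at most

$$36T+(11/12)^r\,2n\le110\beta .$$

Now apply Lemma 1(b). By (4), the total cost is at most

$$\big(12\beta(12\lambda+1)+110\beta\big)\ln2\le100\beta(1+\lambda).\qquad■$$

The proof gives the following method, whose output is within the stated bound of $opt_M$.

**Algorithm 1** Balanced vertex projection

1. Solve (1), and pass to a vertex as in Lemma 1(a).
2. Repeat ⌈12λ⌉ times: pair the used paths, find a vertex z of the polytope given by (5), move to whichever of x(z) and x(−z) uses fewer paths, and halve the donors.
3. Keep the largest path of each user, and reoptimize the rates on these paths.

### C. Bounds independent of the number of links

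The bound of Theorem 3 still grows when the chains become longer. A second construction removes this dependence.

**Theorem 4.** *The performance gap is at most*

*(a) $25\,\sigma\beta^24^\beta$ in every network;*

*(b) $107\,\sigma\beta^2$ in an unrestricted network of shared links;*

*(c) $16\,\sigma\ln2$ in every network with β = 1.*

We need some definitions for the proof. The *location* of a terminal is the terminal itself if it is a junction, and otherwise the chain containing it. Users with the same unordered pair of locations form a *group*. The chains among these locations are its *access chains*. We consider only groups that have an access chain.

The *side* of a path on an access chain records whether it uses the first link of that chain. The *type* of a path consists of its sides and its set of links outside the access chains. By Lemma 2, a user has at most one path of each type. Moving a terminal within its chain only lengthens or shortens an end of the path. Hence a type that occurs for one user gives a simple path of G, directions ignored, for every user of the group.

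A *route* is a probability distribution on types with the same sides. Sending a rate on a route means dividing it among the corresponding paths in these proportions. Two routes are *opposite* if both locations of the group are chains, possibly equal, and the routes have different sides on every access chain. The next lemma is proved in the Appendix.

**Lemma 4.** *Suppose that the traffic of a group is sent on routes, and let A and B be two of them. There is a reduction after which no user uses both A and B. It changes only the rates on A and B of users that used both. Its cost is at most 14 ln 2 if A and B are opposite, and at most ln 2 otherwise.*

*Proof (Theorem 4):* Express the traffic of each group by routes, as specified below, and apply Lemma 4 to each pair of its routes. No user ever acquires a new route, so in the end each user of a group uses just one.

All used paths of a user now have the same trace on its access chains. In Lemma 1(a), the load on a chain can therefore be changed only by users with no terminal interior to it. Such a change is constant along the chain. Thus d ≤ T, and Lemma 1 completes the reduction at cost at most T ln 2.

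It remains to count. There are at most T(T − 1)/2 groups with two distinct chains, T groups with the same chain twice, and TJ ≤ T² groups with a chain and a junction.

For (a), let each used type be a route. Two nodes are joined by at most $2^\beta$ simple paths, because their symmetric differences with a fixed path are distinct elements of the binary cycle space. So a group has at most $2^\beta$ routes. By (4), the cost is at most

$$\Big[\big(7T(T+1)+T^2\big)\binom{2^\beta}{2}+T\Big]\ln2\le25\,\beta^24^\beta .$$

If β = 1, then T = 1 and the left side is 16 ln 2. This proves (c).

For (b), form one route for each choice of sides used in the group, weighting each type by the group's total rate on it. Move each user's traffic with those sides onto this route. All the required paths are available. No load changes, since the group's loads on its access chains depend only on each user's rate for each choice of sides, and its other loads depend only on the total rate of each type.

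A group with two distinct chains now has at most two opposite pairs of routes and four other pairs. Any other group has at most two routes. The cost is at most

$$\big[16T(T-1)+14T+T^2+T\big]\ln2\le17T^2\ln2\le107\beta^2.\qquad■$$

Theorems 1, 3 and 4(b) together answer the question of Section I.

**Corollary 1.** *Let Γ(G) be the supremum of the gap over all unrestricted networks on G with shared links and logarithmic utilities. Then*

$$\frac{\ln2}{2}(\beta+1)\le\Gamma(G)\le\min\Big\{100\,\beta\ln\frac{eL}{\beta},\ 107\,\beta^2\Big\}.$$

*Along any sequence of topologies, Γ is bounded if and only if β is bounded, and Γ = o(L) if and only if β = o(L).*

*Remark 2.* We have not optimized the constants. Theorem 3 improves numerically on the bound L ln 2 of [3] only when L/β is large. On a ring, Theorem 4(c) improves on it as soon as L ≥ 17.

## V. Extension to Multicast

Suppose now that each user has three terminals. Its paths are replaced by trees that contain these terminals and have no other leaves. The definitions of $opt_M$ and $opt_S$ are unchanged. In this setting the order β ln(eL/β) is exact, and there is no analogue of Theorem 4.

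**Theorem 5.** *With three terminals per user, the gap is at most $400\,\sigma\beta\ln(eL/\beta)$. Conversely, for all integers t, k ≥ 1, there is such a network with shared links, logarithmic utilities, two trees per user, β = 2t and $L=t(4\cdot3^k+3)$, whose gap is at least $\frac19\beta\ln(eL/\beta)$.*

*Proof:* A user's tree contains a bridge exactly when the bridge separates its terminals. The network can therefore be trimmed as before, leaving at most three terminals per user. Traces change only at terminals.

If two trees of a user both miss a link l of a chain, they have equal traces on that chain, because its other links are bridges of G − l. Thus two different traces together cover the chain. In the proof of Lemma 3, fact 1 still holds. The load change of user i is at most $m_i$ in absolute value, and it jumps only at terminals, by at most $2m_i$.

Use eight donors per chain, and keep the load of each fixed on the chain by at most four equations. Require $g_j=0$ when 5 divides j or $j=n_C$. Loads then increase by at most 4μ, which halving the donors removes. There are at most 3P/5 + 34T equations. One round therefore costs at most 8T ln 2 and lowers an excess X to at most 0.9X + 17T.

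Start from excess at most L, using Lemma 1(a). After ⌈10 ln(L/β)⌉ rounds the excess is at most β + 170T ≤ 511β. With Lemma 1(b), the total cost is at most (240 ln(L/β) + 535)β ln 2, which proves the upper bound.

For the converse, put $n=3^k$. Newman and Nikolov [8, Lemma 2 and Corollary 2] give three orderings of n items with the following property. For every assignment of signs ±1 with total S, the largest prefix sums of the three orderings add up to at least k + 2 + min(S, 2S). Empty prefixes are allowed.

Let W be the largest value of 2s − S over all prefix sums s of the three orderings. The property gives 3W ≥ 2k + 4 − |S|. The empty and full prefixes give W ≥ |S|. Hence W ≥ (k + 2)/2.

Join two nodes u and v by three chains of n + 1 links, each link having capacity n/2. Assign the interior nodes of the chains to n users according to the three orderings, starting from u. To each user's node on the first chain, attach a new leaf by a link of capacity 1. The user's terminals are this leaf and its nodes on the other two chains. Its two trees connect the terminals through u and through v, respectively.

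Every chain link lies in exactly one tree of each user. Sending ½ on every tree is thus feasible, and $opt_M\ge0$. In a single-tree allocation, give sign +1 to the users that choose v and −1 to the others. The link following a prefix of sum s carries n/2 + (2s − S)/2 users. So some link of capacity n/2 carries (n + W)/2 users. All rates $r_i$ are at most 1, and $\ln r_i\le r_i-1$. Summing over the users of this link gives

$$opt_S\le-W/2\le-(k+2)/4 .$$

Finally, identify the nodes u of t copies. The gap is at least β(k + 2)/8, while ln(eL/β) ≤ 1.1(k + 2). ■

## VI. Analytical Examples

Both examples concern unrestricted unicast networks with shared links and logarithmic utilities.

### A. Vertex projection on a ring

Take a ring with links 1, …, 2N. User i has the path $A_i$ formed by links i, …, i + N − 1, and the complementary path. Set each capacity equal to the load produced when every user sends 2/3 on $A_i$ and 1/3 on its complement.

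Every path has N links, and the capacities sum to N². The total rate is therefore at most N. By strict concavity, every optimum gives rate 1 to each user and saturates all links. If user i sends $a_i$ on $A_i$, the load of link i exceeds that of the preceding link by $2a_i-1$. Hence $a_i=2/3$. The optimum is unique, and all L/2 users split.

The vertex projection method of [12] selects all the paths $A_i$. They share link N, whose capacity is 2N/3. Even after the rates are reoptimized, the method loses at least (L/2) ln(3/2). Algorithm 1 loses O(ln L), and the construction of Theorem 4(c) loses less than 12.

### B. Trees of rings

Suppose that every block of G is a ring or a bridge, so that there are β rings. All paths of a user enter and leave each block at the same nodes. Restrict an optimal allocation to each ring and apply the reduction of Theorem 4(c). Then concatenate each user's chosen paths, and give the user the smallest of its resulting rates. The cost is at most the sum of the costs in the rings. Together with Theorem 1, this gives

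$$\frac{\ln2}{2}(\beta+1)\le\Gamma(G)\le16\,\beta\ln2,$$

whatever the sizes of the rings.

## VII. Conclusion

We related the cost of not splitting to the cycle rank. For logarithmic utilities, shared links and unrestricted paths, the cycle rank determines the worst-case loss of every topology up to a factor O(min{β, ln(eL/β)}). With a separate capacity in each direction, every bridgeless topology admits a loss linear in the number of links. We have not determined whether the unicast loss is always O(σβ). By Theorem 5, a proof of that bound would have to use the fact that each user has only two terminals.

## Appendix

### Proof of Lemma 4

*Proof:* Let I be the set of users with positive rates $a_i$ on A and $b_i$ on B. Let $v_i$ be the change in the load vector per unit that user i moves from B to A. Outside the access chains, $v_i$ does not depend on i. On an access chain where the sides agree, $v_i=0$. Where the sides differ, $v_i$ is +1 on the user's trace under A and −1 on its complement.

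*Uncrossing.* If $v_i\le v_j$ for distinct i, j ∈ I, move $\min(b_i,a_j)$ from B to A for user i, and the same amount from A to B for user j. This is a reduction of cost zero that removes a user from I. We may therefore assume that the vectors $v_i$, i ∈ I, are pairwise incomparable.

Suppose that A and B are not opposite. Then the vectors $v_i$ can differ on at most one access chain, and that chain contains exactly one terminal of each user. The traces under A on it are nested, so |I| ≤ 1. Dropping the smaller rate of the remaining user costs at most ln 2.

Now let A and B be opposite. We arrange that I has an order with the following property:

(∗) For each link l of an access chain, the sequence $(v_i(l))_{i\in I}$ changes sign at most once.

If there are two access chains, the traces under A are nested on each. By incomparability, ordering the users so that the traces grow on one chain makes them shrink on the other. This gives (∗).

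If both terminals lie in the same chain, name the routes so that A is the interval between the terminals. When the intervals of i and j have no common link, $v_i+v_j\le0$. Moving $\min(b_i,b_j)$ from B to A for both users then removes one of them from I at no cost. After all such moves, the intervals intersect pairwise, so they have a common link. None contains another, so their left and right ends occur in the same order. In this order, each link belongs to an initial or a final run of the intervals. This again gives (∗).

*Making room.* Put $d_i=a_i+b_i$, $m_i=\min(a_i,b_i)$ and $f_i=m_i/d_i\le\frac12$. Select donors from I in decreasing order of $d_i$, until their $f_i$ sum to at least 3 or I is exhausted. The sum is less than 7/2.

Each donor drops its smaller rate and lowers its larger rate by $m_i/2$. Its total rate was at least $d_i$, so by convexity its cost is at most

$$-\ln(1-3f_i/2)\le4f_i\ln2 .$$

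The total cost is at most 14 ln 2. If every user of I is a donor, we are done.

Otherwise, let D be the largest $d_i$ of a non-donor in I. The donors' $m_i$ sum to at least 3D, and both rates of each donor have fallen by at least $m_i/2$. The total rates on A and on B have thus each fallen by at least 3D/2. So has the load on every link of an access chain, since each such link lies in one of the two traces of every donor.

*Rounding.* Process the remaining users of I in the order (∗). Move each entirely to A or entirely to B, so that its rate on A changes by $\Delta_i\in\{b_i,-a_i\}$. These values have opposite signs and differ by at most D. We can therefore keep every partial sum of the $\Delta_i$ in [−D/2, D/2].

By (∗), the load on a link of an access chain changes by ±(S − 2s), where S is the full sum and s is a partial sum. This is at most 3D/2, so the load stays within its original value. The total rates on A and B change by at most D/2, so they too stay within their original values. Outside the access chains, the load due to A and B is a nonnegative combination of these two totals. Hence no load has increased overall. The rounding preserves every user's total rate and adds no cost. ■
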